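\documentclass[3p]{elsarticle}

\usepackage{amsfonts, amsmath, amssymb}
\usepackage{tikz}

\newcommand{\X}{\ensuremath{\mathbb{X}}}
\newcommand{\A}{\ensuremath{\mathbb{A}}}
\newcommand{\E}{\ensuremath{\mathbb{E}}}

\begin{document}

\begin{frontmatter}
\title{Two States and Three Actions Suffice to Show that Value Iteration is Not Strongly Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a simpler proof of Feinberg and Huang's theorem that value iteration is not strongly polynomial for discounted dynamic programming. The proof uses a deterministic problem with two states and three actions, the smallest size possible. On this problem the algorithm reduces to the scalar update $u \leftarrow \max\{\beta u, \varepsilon\}$, where $\beta$ is the discount factor, and it selects the wrong action until $u$ falls from $1$ to $\varepsilon$. Since $\varepsilon > 0$ is arbitrary, the number of iterations is unbounded.
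\end{abstract}
\end{frontmatter}

\section{Introduction}

An optimal policy for a discounted Markov Decision Process (MDP) with $n$ states and a total of $m$ actions is usually computed by value iteration, policy iteration, or linear programming; see \cite[Chapter 6]{puterman1994}. For such a method to be strongly polynomial, its number of arithmetic operations must be bounded by a polynomial in $n$ and $m$. For a fixed discount factor $\beta \in (0,1)$, Ye \cite{ye2011} obtained such a bound for policy iteration. The polynomial bound of Tseng \cite{tseng1990} for value iteration also involves the bit length of the data.

Feinberg and Huang \cite{fh2014} showed that value iteration is not strongly polynomial. For every increasing sequence $\{M_k\}$ of natural numbers, they constructed MDPs with three states and $k+3$ actions on which the algorithm, run in exact arithmetic, takes more than $M_k/(-\ln\beta)$ iterations to select an optimal policy. Feinberg, Huang, and Scherrer \cite{fhs2014} showed that three states and four actions are enough, also for optimistic policy iteration; see also Feinberg and He \cite[Examples 2 and 3]{fhe2020}. This is the simplest earlier proof known to us. These examples have a decision state that leads to two absorbing states. One first solves for the iterates at the absorbing states, and then substitutes them into the comparison made at the decision state.

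This note proves the following statement by means of a single scalar recursion.
\begin{quote}
\textit{For every $\beta \in (0,1)$ and all integers $m > n \geq 2$ and $N \geq 1$, there is a deterministic MDP with $n$ states and $m$ actions on which value iteration, started from zero, selects a nonoptimal policy at each of its first $N$ iterations.}
\end{quote}
This contains the theorem of \cite{fh2014}, and it fails for all other $n$ and $m$. The example can be obtained from the three-state MDP that Littman, Dean, and Kaelbling \cite[Section 4.3]{littman1995} used to study $\beta$ close to $1$. We merge their decision state with their costly absorbing state and, following \cite{fh2014}, make the two policies nearly equal in value. The mechanism, a cheap loop competing with an expensive exit, is also familiar from the slow convergence of the Bellman--Ford algorithm for undiscounted shortest paths when its initial estimates are too low; see e.g.\ \cite[Section 4.1]{bt1989}.

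\section{Example}

Fix $\beta \in (0,1)$, a natural number $N$, and a number $\varepsilon$ with $0 < \varepsilon < \beta^N$. The state space is $\X = \{1,2\}$, and the action sets are $\A(1) = \{0,1\}$ and $\A(2) = \{0\}$. At state 1, action 1 stays in place and action 0 exits to state 2, which is absorbing. That is, $p(1|1,1) = p(2|1,0) = p(2|2,0) = 1$. The rewards are
\[
r(1,1) = \beta - 1, \qquad r(1,0) = \varepsilon - 1, \qquad r(2,0) = 0;
\]
see Figure~\ref{fig:mdp}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth, thick]
\node[circle, draw, minimum size=8mm] (a) at (0,0) {1};
\node[circle, draw, minimum size=8mm] (b) at (3.5,0) {2};
\path[->] (a) edge[loop left, dashed] node {$\beta-1$} (a)
          (a) edge node[above] {$\varepsilon-1$} (b)
          (b) edge[loop right] node {$0$} (b);
\end{tikzpicture}
\caption{The two-state MDP, with arcs labeled by rewards. Action 1 is dashed.}
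\label{fig:mdp}
\end{figure}

\subsection{Discounted-reward criterion}

A \textit{policy} $\phi$ assigns an action $\phi(x) \in \A(x)$ to each state $x$. Its value from the initial state $x$ is
\[
v_\beta(x,\phi) = \E_x^\phi \sum_{t=0}^\infty \beta^t r(x_t, \phi(x_t)),
\]
where $x_t$ is the state at time $t$. A policy is \textit{optimal} if it maximizes this value for every $x$.

The example has two policies, and both have value $0$ at state 2. From state 1, staying forever earns $(\beta-1)/(1-\beta) = -1$, while exiting earns $\varepsilon - 1 > -1$. So only the policy that exits is optimal.

\subsection{Running time of value iteration}

\textit{Value iteration} starts from $V_0 \equiv 0$. At iteration $j = 1, 2, \dots$ it computes
\begin{equation}\label{eq:vi}
V_j(x) = \max_{a \in \A(x)} \Big\{ r(x,a) + \beta \sum_{y \in \X} p(y|x,a) V_{j-1}(y) \Big\}, \qquad x \in \X,
\end{equation}
and selects a policy $\phi^j$ whose actions attain these maxima.

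In the example, $V_j(2) = 0$ for all $j$. Put $u_j = V_j(1) + 1$. Adding $1$ to both sides of \eqref{eq:vi} at state 1 gives
\begin{equation}\label{eq:u}
u_j = \max\{\beta u_{j-1},\, \varepsilon\}, \qquad u_0 = 1,
\end{equation}
where the first term corresponds to staying and the second to exiting. If $j \leq N$ and $u_{j-1} = \beta^{j-1}$, then the first term is $\beta^j > \varepsilon$, so $u_j = \beta^j$ and $\phi^j$ stays. By induction, none of $\phi^1, \dots, \phi^N$ is optimal. This proves the statement for $n = 2$ and $m = 3$. Since $N$ is arbitrary, value iteration is not strongly polynomial.

For any other $m > n \geq 2$, add $n-2$ isolated copies of state 2, and add $m-n-1$ loops at state 1 with rewards in $(-1, \beta-1)$. Each new loop is strictly worse than action 1, both when used forever and in \eqref{eq:vi}. Hence the optimal action at state 1 and the recursion \eqref{eq:u} are unchanged, and the proof is complete. The choice $n = 3$, $m = k+3$, and $N = \lceil M_k/(-\ln\beta) \rceil$ gives the bound of \cite{fh2014}. In particular, the number of iterations can exceed $e^m/(-\ln\beta)$, or any other prescribed function of $m$.

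\subsection{Remarks}

The proof above does not depend on the following observations.

\textit{The size is the smallest possible.} If $m = n$, there is only one policy. If $n = 1$, action $a$ has value $r(1,a)/(1-\beta)$, and $\phi^1$ maximizes $r(1,a)$. In both cases $\phi^1$ is optimal, so the condition $m > n \geq 2$ is necessary.

\textit{Negative rewards are not essential.} Adding $1$ to every reward places all rewards in $(0,1]$. At every state, this adds $1/(1-\beta)$ to the value of each policy and $(1-\beta^j)/(1-\beta)$ to $V_j$. It therefore changes neither the optimal policy nor the maximizers in \eqref{eq:vi}.

\textit{The same example covers optimistic policy iteration,} the subject of \cite{fhs2014}. Here $V_0 \equiv 0$ and $\phi^j$ is selected from $V_{j-1}$ as before, but
\[
V_j = \sum_{\ell \in \{1, 2, \dots, \infty\}} w_{j\ell}\, T_{\phi^j}^{\ell} V_{j-1},
\qquad
T_\phi V(x) = r(x,\phi(x)) + \beta \sum_{y \in \X} p(y|x,\phi(x)) V(y),
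\]
with $T_\phi^\infty V = v_\beta(\cdot,\phi)$. The weights $w_{j\ell} \geq 0$ are fixed in advance and satisfy $\sum_\ell w_{j\ell} = 1$ and $w_{j\infty} < 1$. Modified policy iteration and $\lambda$-policy iteration with $\lambda < 1$ have this form. Let $\beta_j = \sum_{\ell < \infty} w_{j\ell} \beta^\ell \in (0,\beta]$, and take $0 < \varepsilon < \beta_1 \cdots \beta_N$. Again $V_j(2) = 0$ for all $j$. For the policy $\phi$ that stays, $T_\phi$ multiplies $V(1) + 1$ by $\beta$. If $j \leq N$ and $u_{j-1} = \beta_1 \cdots \beta_{j-1}$, then $\beta u_{j-1} \geq \beta_1 \cdots \beta_j > \varepsilon$, so $\phi^j$ stays and $u_j = \beta_1 \cdots \beta_j$. By induction, the first $N$ policies are again nonoptimal.

\end{document}
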